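# Safe forgetting is regularization: a converse to the unified analysis of Budget Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget Perceptrons must forget old examples, and Sutskever (2009) analyzed two of them by reading their forgetting as $L_2$-regularization with errors in the gradient. We prove that this explanation is complete for online convex programming. For every way of weighting past gradients by their age, the worst-case average regret of tuned gradient descent equals, up to a universal constant, the distance from the weighting to a family of $L_2$-regularizers. No other use of the weighted sum has vanishing regret unless this distance vanishes. It follows that the best regret obtainable from a weighted sum of the last $B$ gradients is $\Theta(\sqrt{(\log B)/B})$, so the weights of the simplified Forgetron are optimal, logarithm included. We also characterize the shapes of slow forgetting that have vanishing regret. For the Perceptron itself, we find the exact norm that each weighting can compete against.

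## 1. Introduction

An online learner that runs for a long time in bounded memory has to forget. The usual method is to weight every past example by a function of its age. Sliding windows, exponential discounting and weight decay all have this form. Some choices of the function have regret bounds and others are known to fail. This paper determines which choices work.

### 1.1. Budget

The kernel Perceptron stores every example on which it errs, and a budget Perceptron may store only $B$ of them. The Forgetron (Dekel et al., 2008) shrinks all the weights and discards the oldest example. The Randomized Budget Perceptron (Cavallanti et al., 2007) discards a random one.

Sutskever (2009) analyzed versions of both algorithms with one argument. Each performs online convex programming (Zinkevich, 2003) on an $L_2$-regularized loss, and removing an example only corrupts the gradient. His simplified Forgetron weights the $k$-th most recent error in proportion to $\beta^k$ for $k\le B$. Like the original, it is shown to compete against vectors of norm $O(\sqrt{B/\log B})$. Liao et al. (2024) later reached order $\sqrt B$ deterministically, by discarding half of the examples at once and projecting them onto the rest.

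The unified analysis raises two questions. Is regularization one safe way of forgetting among many, or is it the only one? And does the logarithm come from the proof, from the exponential weights, or from the problem?

### 1.2. Forgetting curves

A *domain* is a closed convex set $C$ that contains $0$ and lies in the unit ball of a separable real Hilbert space. In round $t$ the learner picks $w_t\in C$ and gains $\langle z_t,w_t\rangle$, where $\|z_t\|\le1$. Convex losses reduce to this case by letting $z_t$ be a negative subgradient. We index sequences by all the integers, so a learner that starts with an empty memory has $z_t=0$ for $t\le0$.

A *forgetting curve* is a sequence $a_1,a_2,\ldots\ge0$ with sum $1$. It summarizes the past by

$$\theta_t=\sum_{k\ge1}a_kz_{t-k}.$$

The curve has *budget* $B$ if $a_k=0$ for $k>B$. A *learner* with curve $a$ plays $w_t=F(\theta_t)$, where $F$ is any measurable map into $C$. Its regret is

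$$R(F,C)=\sup_z\ \limsup_{T\to\infty}\ \sup_{u\in C}\ \frac1T\sum_{t=1}^T\langle z_t,u-F(\theta_t)\rangle .$$

The standard learner is gradient descent with lazy projection, $F_\lambda(\theta)=\pi_C(\theta/\lambda)$, where $\pi_C$ is the nearest-point map. We study

$$\rho_{\rm GD}(a)=\inf_{\lambda>0}\sup_C R(F_\lambda,C),\qquad \rho(a)=\sup_C\inf_F R(F,C).$$

Clearly $\rho(a)\le\rho_{\rm GD}(a)$. A lower bound on $\rho(a)$ applies to every method that acts on the summary, even one tailored to the domain.

We write $\hat x(\omega)=\sum_k x_ke^{-ik\omega}$ for a summable sequence $x$. An integral with no measure shown is the average over $\omega\in[0,2\pi)$.

### 1.3. Regularization

A *regularizer* is a summable family $h_k\ge0$ indexed by the nonzero integers. We identify it with the function

$$m(\omega)=1+\sum_k h_k(1-e^{-ik\omega}),$$

which satisfies $\operatorname{Re}m\ge1$. Given a curve and a regularizer, define the *gradient errors* $E_t$ by

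$$\theta_t+\sum_kh_k(\theta_t-\theta_{t-k})=z_t+E_t. \tag{1}$$

Eq. 1 says that $\theta_t$ minimizes

$$-\langle z_t+E_t,\theta\rangle+\tfrac12\|\theta\|^2+\tfrac12\sum_kh_k\|\theta-\theta_{t-k}\|^2 .$$

This is $L_2$-regularization toward zero and toward other iterates. Weight decay is the case where only $h_1$ is nonzero. The regularizer appears only in the analysis, so negative lags are allowed. We call it *causal* if it has none.

The errors are obtained by convolving $z$ with a filter whose transform is $m\hat a-1$. We therefore measure the distance from a curve to the regularizers by

$$d(a)=\inf_m\ \sup_\omega\ \frac{|m(\omega)\hat a(\omega)-1|}{\sqrt{\operatorname{Re}m(\omega)}}. \tag{2}$$

The choice $m=1$ shows that $d(a)\le2$.

Our main result (Theorem 1) is that every curve satisfies

$$d(a)/64\le\rho_{\rm GD}(a)\le d(a),\qquad \rho(a)\ge(d(a)/32)^3 .$$

We use it to show that the optimal regret with budget $B$ is $\Theta(\sqrt{(\log B)/B})$, over all curves and all learners (Theorem 2). We then find the shapes whose regret vanishes when they are stretched in time (Theorem 3). Power laws are among them, while linear and Gaussian tapers are not. Finally, we show that the Perceptron needs a weaker property, which we compute exactly (Theorem 4).

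The closest work in learning concerns particular curves. Fudenberg and Levine (2014) showed that exponential discounting is compatible with small regret. Schneider and Vodrahalli (2024) showed that a learner that treats the last $B$ rounds symmetrically has constant regret, which covers the flat window. They also showed that averaging restarted learners, which uses many different sums of the last $B$ gradients, achieves $O(1/\sqrt B)$. Theorem 2 shows that no single weighted sum can match this rate.

Our tools come from control theory and optimization. The functions $m$ are the multipliers of Zames and Falb (1968), which Lessard et al. (2016) applied to gradient methods. Obtaining a worst-case instance by duality is the idea behind performance estimation (Drori & Teboulle, 2014). Kharitenko and Scherer (2022) proved that the Zames–Falb stability test is exact when the dimension is unrestricted, and Lemma 2 is a quantitative analogue for regret.

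## 2. Online convex programming with a forgetting curve

The analysis rests on three lemmas. The first extends the argument from regularization and gradient errors to all regularizers.

**Lemma 1:**

Let $a$ be a curve, and let $m$ be a regularizer with $|m\hat a-1|\le\delta\sqrt{\operatorname{Re}m}$ everywhere.

Let $C$ be a domain and let $\lambda>0$.

Then

$$R(F_\lambda,C)\le\frac{(\delta+\lambda)^2}{4\lambda}.$$

**Proof:**

The point $w_t=\pi_C(\theta_t/\lambda)$ is characterized by

$$\langle\theta_t-\lambda w_t,\ w_t-v\rangle\ge0\quad\text{for all }v\in C. \tag{3}$$

Fix $T$ and $u\in C$. Put $x_t=w_t-u$ for $1\le t\le T$ and $x_t=0$ otherwise, and let

$$x'_t=x_t+\sum_kh_k(x_t-x_{t+k}).$$

For $1\le t\le T$, the vector $x'_t$ is a nonnegative combination of vectors $w_t-v$ with $v\in C$, so eq. 3 applies to it. The remaining $x'_t$ have total norm at most $2\sum_kh_k\min(|k|,T)$, which is $o(T)$ by dominated convergence. Hence

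$$\sum_{t\in\mathbb Z}\langle\theta_t-\lambda u-\lambda x_t,\ x'_t\rangle\ge-o(T). \tag{4}$$

All $o(T)$ terms are uniform in $z$ and $u$.

Let $Q=\int\operatorname{Re}m\,\|\hat x\|^2$, so that $Q\ge\sum_t\|x_t\|^2$. The three parts of eq. 4 are evaluated as follows:

- By eq. 1 and a change of index, $\sum_t\langle\theta_t,x'_t\rangle=\sum_t\langle z_t+E_t,x_t\rangle$.
- By Parseval's identity, $\sum_t\langle x_t,x'_t\rangle=Q$.
- Since $\sum_tx'_t=\sum_tx_t$, we have $\sum_t\langle u,x'_t\rangle\ge-\sqrt{TQ}$.

Next, $E$ is the convolution of $z$ with the summable sequence $e$ for which $\hat e=m\hat a-1$. Setting $z_t=0$ outside $[1,T]$ in this convolution changes $\sum_t\langle E_t,x_t\rangle$ by at most $2\sum_k|e_k|\min(|k|,T)=o(T)$. After this change, Parseval's identity and Cauchy–Schwarz bound the sum by

$$\int|\hat e|\,\|\hat z\|\,\|\hat x\|\le\delta\sqrt{TQ}.$$

Substituting into eq. 4 gives

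$$\sum_{t=1}^T\langle z_t,u-w_t\rangle\le(\delta+\lambda)\sqrt{TQ}-\lambda Q+o(T).$$

Maximizing over $Q$ proves the lemma. ∎

The second lemma is the converse. If no regularizer explains the curve, then there is a sequence on which gradient descent loses in every round.

**Lemma 2:**

Let $a$ be a curve with $d(a)>0$.

Let $r=d(a)/16$ and let $0<\lambda\le r$.

Then there are a domain $C$, vectors $z_t$ with $\|z_t\|\le1$, and points $w_t\in C$ such that, for every $t\in\mathbb Z$,

$$w_t=\pi_C(\theta_t/\lambda),\qquad\langle z_t,w_t\rangle\le-r,\qquad\|w_t\|=\max_{v\in C}\|v\|.$$

**Proof:**

Let $\Omega$ be the compact set of triples $(\omega,\xi,\chi)$, where $\omega$ is a point of the circle and $\xi,\chi\in\mathbb C$ satisfy $|\xi|^2+|\chi|^2=1$. Let $\mathcal K$ be the convex cone generated by the functions $1$ and $1-e^{-ik\omega}$, $k\ne0$. For a probability measure $\nu$ on $\Omega$ and $\mu\in\mathcal K$, define

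$$J(\nu,\mu)=\operatorname{Re}\int_\Omega\Big[-\xi\bar\chi+\mu(\omega)\big(\hat a(\omega)\xi-\lambda\chi\big)\bar\chi\Big]\,d\nu .$$

This function is affine and continuous in each argument, and the measures form a weakly compact convex set. The minimax theorem (Sion, 1958) therefore gives $\max_\nu\inf_\mu J=\inf_\mu\max_\nu J$. We claim that this value is at least $r$.

Suppose it is not. Then some $\mu\in\mathcal K$ has $J<r$ at every point mass. By homogeneity,

$$\operatorname{Re}\big[(\mu\hat a-1)\xi\bar\chi\big]\le r|\xi|^2+(r+\lambda\operatorname{Re}\mu)|\chi|^2$$

for all $\omega$ and all complex $\xi,\chi$. This forces

$$|\mu\hat a-1|^2\le4r(r+\lambda\operatorname{Re}\mu)\le4r^2(1+\operatorname{Re}\mu). \tag{5}$$

Let $\kappa=\mu(0)$, and note that $\operatorname{Re}\mu\ge\kappa\ge0$. At $\omega=0$, eq. 5 gives $(\kappa-1)^2\le4r^2(1+\kappa)$. Since $r\le1/8$, it follows that $\kappa>1/2$. So $m=\mu/\kappa$ is a regularizer, and

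$$|m\hat a-1|\le\frac{|\mu\hat a-1|+|1-\kappa|}{\kappa}\le\frac{4r\sqrt{1+\operatorname{Re}\mu}}{\kappa}\le4r\sqrt{6\operatorname{Re}m}.$$

This gives $d(a)\le10r<d(a)$, a contradiction. The claim follows.

Now fix $\nu$ with $J(\nu,\mu)\ge r$ for all $\mu\in\mathcal K$. Regard the complex space $L^2(\nu)$ as a real Hilbert space with $\langle f,g\rangle=\operatorname{Re}\int f\bar g\,d\nu$, and define

$$z_t=\xi e^{it\omega},\qquad w_t=\chi e^{it\omega}.$$

These vectors lie in the unit ball, their norms do not depend on $t$, and $\theta_t=\hat a(\omega)z_t$. For $\mu=\kappa+\sum_kh_k(1-e^{-ik\omega})$ and every $t$, we have

$$J(\nu,\mu)=-\langle z_t,w_t\rangle+\kappa\langle\theta_t-\lambda w_t,w_t\rangle+\sum_kh_k\langle\theta_t-\lambda w_t,w_t-w_{t+k}\rangle .$$

Taking $\mu=0$ gives $\langle z_t,w_t\rangle\le-r$. Letting a single coefficient tend to infinity shows that the inner product it multiplies is nonnegative.

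Let $C$ be the closed convex hull of $0$ and all the $w_s$. We have just verified eq. 3 on the generators of $C$, so $w_t=\pi_C(\theta_t/\lambda)$. All the $w_s$ have the same norm, so no point of $C$ is longer. ∎

The third lemma describes a simpler obstruction. The function $\operatorname{Re}\hat a$ has mean $0$ and maximum $1$, so we may define

$$\gamma=-\min_\omega\operatorname{Re}\hat a(\omega)\in(0,1],\qquad U_a=\sqrt{1+1/\gamma}.$$

**Lemma 3:**

Let $a$ be a curve.

Then $\rho(a)\ge1/U_a$ and $\gamma\ge a_1/2$. If $a$ has budget $B$, then $\gamma\ge1/B$.

**Proof:**

Let $\omega_0$ attain the minimum. For $V\ge1$, consider the unit vectors

$$g_t=\Big(V^{-1},\ \sqrt{1-V^{-2}}\cos\omega_0t,\ \sqrt{1-V^{-2}}\sin\omega_0t\Big).$$

They satisfy

$$\sum_ka_k\langle g_t,g_{t-k}\rangle=V^{-2}-(1-V^{-2})\gamma=\gamma\,(U_a^2/V^2-1). \tag{6}$$

Take $V=U_a$, let $C$ be the unit ball of $\mathbb R^3$, and let $z_t=Og_t$ for a uniformly random orthogonal matrix $O$. By eq. 6, the reflection that negates $g_t$ fixes $\sum_ka_kg_{t-k}$. Composing $O$ with this reflection preserves its distribution and negates $\langle z_t,F(\theta_t)\rangle$. So every learner has expected gain $0$ in every round, while $u=O(1,0,0)$ gains $1/U_a$. By the reverse Fatou lemma, some $O$ gives regret at least $1/U_a$.

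For the second claim, $0\le\int(\operatorname{Re}\hat a+\gamma)(1-\cos\omega)=\gamma-a_1/2$. The third is Fejér's classical inequality: the average of $\hat a(2\pi j/(B+1))$ over $j=1,\ldots,B$ is $-1/B$. ∎

## 3. Characterizing the regret

Lemma 2 concerns gradient descent, but it extends to all learners. A learner that sees the summary $\theta$ cannot rule out that every gradient equals $\theta$, so it must play a near-best response to $\theta$. On the domain of Lemma 2, this forces it to imitate gradient descent.

Once we know that a good curve is close to a regularizer, we can study it with probability, because regularizers describe random walks.

**Fact 1:**

*Let $m$ be a regularizer. Let $(X_s)_{s\ge0}$ start at $0$ and jump by $k$ at rate $h_k$. Let $Y=X_\zeta$, where $\zeta$ is an independent exponential time with mean $1$. Then $\mathbb Ee^{-i\omega Y}=1/m(\omega)$, and for $x,x'>0$,*

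$$\Pr(Y\ge x+x')\ge\Pr(Y\ge x)\Pr(Y\ge x'). \tag{7}$$

*The same inequality holds for $-Y$.*

The first claim follows by averaging $\mathbb Ee^{-i\omega X_s}=e^{-s(m(\omega)-1)}$ over $s=\zeta$. For eq. 7, let $\sigma$ be the first time that $X_s\ge x$. The event $Y\ge x$ implies $\sigma\le\zeta$. Given $\sigma\le\zeta$, the increment $X_\zeta-X_\sigma$ has the law of $Y$, by the strong Markov property and the memorylessness of $\zeta$.

We will also use the relation

$$\frac{|m\hat a-1|}{\sqrt{\operatorname{Re}m}}=\frac{|\hat a-1/m|}{\sqrt{\operatorname{Re}(1/m)}}\ge|\hat a-1/m|. \tag{8}$$

### 3.1. Arbitrary curves

Lemma 1 with $\lambda=\delta$ gives $\rho_{\rm GD}(a)\le d(a)$. In particular $d(a)>0$, by Lemma 3. Let $r=d(a)/16$.

We first bound the regret of gradient descent from below. If $\lambda\le r$, Lemma 2 gives regret at least $r$ against $u=0$. If $\lambda>r$, take $C=[0,1]$ and $z_t=r/2$ for all $t$. Then $w_t<1/2$, and the regret against $u=1$ is at least $r/4$. So $\rho_{\rm GD}(a)\ge r/4$.

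Now apply Lemma 2 with $\lambda=r$. Let $F$ be any learner on its domain, and put $\varepsilon=R(F,C)$. For $v\in C$, eq. 3 and $\|v\|\le\|w_t\|$ give

$$\langle\theta_t,w_t-v\rangle\ge r\langle w_t,w_t-v\rangle\ge\frac r2\|w_t-v\|^2. \tag{9}$$

Fix $t$, and consider the sequence all of whose terms equal $\theta_t$. Its summary is always $\theta_t$, so comparing with $u=w_t$ gives

$$\langle\theta_t,w_t-F(\theta_t)\rangle\le\varepsilon. \tag{10}$$

By eq. 9, $\|F(\theta_t)-w_t\|\le\sqrt{2\varepsilon/r}$. On the sequence of Lemma 2, the learner therefore gains at most $-r+\sqrt{2\varepsilon/r}$ in every round. Comparing with $u=0$, we get

$$\varepsilon\ge r-\sqrt{2\varepsilon/r}.$$

If $\varepsilon<r^3/8$, the right side exceeds $r/2$, which is impossible. We have proved the following.

**Theorem 1:** *Every forgetting curve $a$ satisfies*

$$\frac{d(a)}{64}\le\rho_{\rm GD}(a)\le d(a)\qquad\text{and}\qquad\Big(\frac{d(a)}{32}\Big)^3\le\rho(a)\le d(a).$$

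*In particular, a sequence of curves admits learners with vanishing regret if and only if its distance from the regularizers vanishes, and in that case gradient descent is such a learner.*

The lower bounds do not need infinite dimension. Repeat $z_1,\ldots,z_N$ periodically, and replace $C$ by the convex hull of $0,w_1,\ldots,w_N$. The summary at position $t$ of the period changes by at most $\eta_t=2\sum_{k\ge t}a_k$. This moves the point played by gradient descent by at most $\eta_t/\lambda$, and it adds at most $2\eta_t$ to the right side of eq. 10. The average of $\eta_t$ over the period tends to $0$ as $N\to\infty$. So Theorem 1 also holds when the domains are restricted to finite-dimensional polytopes.

### 3.2. Curves with a budget

We begin with the curve of the simplified Forgetron,

$$a_k=\frac{(1-\beta)\beta^{k-1}}{1-\beta^B},\qquad1\le k\le B. \tag{11}$$

Let $B\ge2$ and $\beta=B^{-1/B}$, and use weight decay with $h_1=\beta/(1-\beta)$. Then

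$$m\hat a=e^{-i\omega}\,\frac{1-\beta^Be^{-iB\omega}}{1-\beta^B},$$

which is within $2/(B-1)$ of $e^{-i\omega}$. Every regularizer with $h_1>0$ satisfies

$$|e^{-i\omega}-1|^2=2(1-\cos\omega)\le(2/h_1)\operatorname{Re}m. \tag{12}$$

Here $1/h_1=B^{1/B}-1\le2(\ln B)/B$. Therefore

$$\rho_{\rm GD}(a)\le d(a)\le2\sqrt{\frac{\ln B}{B}}+\frac2{B-1}. \tag{13}$$

We now show that no curve with budget $B$ does better, for any learner. The idea is that regret $\varepsilon$ forces the curve to spread over about $1/\varepsilon^2$ lags. By eq. 7, a regularizer then needs about $\log(1/\varepsilon)$ times as many lags to become negligible.

Let $a$ have budget $B$, and let $\varepsilon=\rho(a)$. Lemma 3 gives $\varepsilon\ge1/\sqrt{B+1}$. We may thus assume that $B$ exceeds any fixed constant, and also that $\varepsilon\le B^{-1/4}$, since otherwise the desired bound is immediate.

Put $\delta=33\varepsilon^{1/3}$, which is at most $1/8$ for large $B$. By Theorem 1 and eq. 8, some regularizer has $|\hat a-1/m|\le\delta$ everywhere. Let $Y$ be as in Fact 1, and let $K$ be a random integer with law $a$.

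Let $\Lambda_n(k)=\max(0,1-|k|/n)$. Its transform is the Fejér kernel, which satisfies $0\le\hat\Lambda_n\le n$ and $\int\hat\Lambda_n=1$. Fourier inversion gives

$$|\mathbb E\Lambda_n(K)-\mathbb E\Lambda_n(Y)|\le\delta\quad\text{for all }n\ge1. \tag{14}$$

First, $Y$ is rarely large. The function $2\Lambda_{2B}-\Lambda_B$ is at most $1$, equals $1$ on $[-B,B]$, and vanishes outside $(-2B,2B)$. So eq. 14 gives

$$\Pr(|Y|\ge2B)\le3\delta. \tag{15}$$

Second, $Y$ is often not small. Lemma 3 gives $\gamma\le2\varepsilon^2$, so

$$\mathbb E\Lambda_{2n}(K)\le\int(\operatorname{Re}\hat a+\gamma)\hat\Lambda_{2n}\le2n\gamma\le4n\varepsilon^2 .$$

Take $n=\lfloor1/(32\varepsilon^2)\rfloor$, which is at least $1/(64\varepsilon^2)$. Then

$$\Pr(|Y|<n)\le2\,\mathbb E\Lambda_{2n}(Y)\le8n\varepsilon^2+2\delta\le\tfrac12 .$$

One of $Y$ and $-Y$ is therefore at least $n$ with probability at least $1/4$. Iterating eq. 7 and comparing with eq. 15, we obtain

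$$4^{-\lceil2B/n\rceil}\le3\delta\le99B^{-1/12}.$$

Taking logarithms,

$$128B\varepsilon^2+1\ge\tfrac1{12}\log_4B-\log_499 .$$

Together with eq. 13, this yields the following.

**Theorem 2:** *There is a constant $c>0$ such that, for every $B\ge2$, every curve with budget $B$ has*

$$\rho(a)\ge c\sqrt{\frac{\ln B}{B}}.$$

*Gradient descent with the curve of eq. 11 and $\beta=B^{-1/B}$ attains this rate up to a constant factor.*

### 3.3. Slow forgetting

A common practice is to fix a shape and to tune its time scale. Let $p$ be a probability density on $(0,\infty)$, let $A$ have density $p$, and let $a^{(n)}$ be the law of $\lceil nA\rceil$. We will show that the regret vanishes exactly when

$$\frac1{\mathbb Ee^{-sA}}=1+bs+\int_0^\infty(1-e^{-sx})\,H(dx)\quad\text{for all }s\ge0, \tag{16}$$

for some $b\ge0$ and some nonnegative measure $H$ on $(0,\infty)$ with $\int\min(1,x)\,H(dx)<\infty$. The right side is a causal regularizer in continuous time. These laws are known as geometrically infinitely divisible (Klebanov et al., 1984).

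We use three standard facts (Sato, 1999):

- Weak limits of infinitely divisible laws are infinitely divisible, and their characteristic functions have no zeros.
- A Lévy process that is almost surely nonnegative at some positive time is nondecreasing.
- The Laplace exponents of nondecreasing Lévy processes are exactly the functions $bs+\int(1-e^{-sx})H(dx)$ above.

Suppose first that $\rho(a^{(n)})\to0$ along a subsequence. By Theorem 1 and eq. 8, there are regularizers $m_n$ with $\sup|\hat a^{(n)}-1/m_n|\to0$ along it. Hence $1/m_n(v/n)\to\mathbb Ee^{-ivA}$ for each real $v$.

The variables $Y$ of Fact 1 are infinitely divisible because $\zeta$ is. So $\mathbb Ee^{-ivA}$ has no zeros, and $m_n(v/n)-1$ converges to the continuous function $\psi(v)=1/\mathbb Ee^{-ivA}-1$. By Lévy's continuity theorem, $e^{-t\psi}$ is a characteristic function for every $t>0$.

These functions define a Lévy process $Z$, and $Z_\zeta$ has the law of $A$. Since $A>0$, the process is almost surely nonnegative at almost every time, so it is nondecreasing. Averaging $\mathbb Ee^{-sZ_t}$ over $t=\zeta$ gives eq. 16.

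Conversely, suppose that eq. 16 holds, so that we may write $A=Z_\zeta$ with $Z$ nondecreasing. Let $N$ be an independent Poisson process of rate $1$. Then $t\mapsto N(nZ_t)$ is a nondecreasing integer-valued Lévy process, so it is the walk of a causal regularizer $m_n$. By Fact 1, $1/m_n$ is the transform of the law of $N(nA)$.

The $\ell_1$ distance between this law and $a^{(n)}$ tends to $0$. To see this, assume first that $p$ is continuous with compact support. We have

$$n\Pr(N(nA)=k)=\mathbb E\,p(\Gamma_{k+1}/n),$$

where $\Gamma_{k+1}$ is a sum of $k+1$ independent unit exponentials. So the densities $x\mapsto n\Pr(N(nA)=\lfloor nx\rfloor)$ and $x\mapsto na^{(n)}_{\lfloor nx\rfloor}$ both converge to $p$ pointwise, and hence in $L^1$ by Scheffé's lemma. The general case follows by approximating $p$ in $L^1$, since neither discretization increases this distance.

Thus for any $\Delta\in(0,1)$ and all large $n$, we have $|\hat a^{(n)}-1/m_n|\le\Delta$ everywhere. Define $m'$ by $1/m'=(1-\Delta)/m_n+\Delta$. Then

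$$m'=1+\frac{1-\Delta}{\Delta}\Big(1-\frac1{1+\Delta(m_n-1)}\Big).$$

By Fact 1, the last fraction is the transform of a distribution on the nonnegative integers, so $m'$ is a causal regularizer. It satisfies $\operatorname{Re}(1/m')\ge\Delta$ and $|\hat a^{(n)}-1/m'|\le3\Delta$. Eq. 8 now gives $d(a^{(n)})\le3\sqrt\Delta$, and Theorem 1 completes the argument.

**Theorem 3:** *If the density $p$ satisfies eq. 16, then $\rho_{\rm GD}(a^{(n)})\to0$, and causal regularizers suffice to prove it. Otherwise $\liminf_n\rho(a^{(n)})>0$.*

The proof of eq. 7 applies to $Z$, so eq. 16 implies $\Pr(A\ge jx)\ge\Pr(A\ge x)^j$. Every shape whose tail decays faster than all exponentials therefore has constant regret, however far it is stretched and whatever the learner. This includes the Gaussian taper and every shape with bounded support.

There are also many safe curves. Suppose that $a$ is positive and log-convex, meaning $a_k^2\le a_{k-1}a_{k+1}$ for $k\ge2$. Kaluza's (1928) theorem states that

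$$\frac{a_1}{\sum_{k\ge0}a_{k+1}x^k}=1-\sum_{k\ge1}f_kx^k\quad\text{with all }f_k\ge0 .$$

Here $f_1=a_2/a_1$ and $\sum_kf_k=1-a_1$. The regularizer $h_k=f_k/a_1$ has $m\hat a=e^{-i\omega}$, so eq. 12 and Lemma 3 give

$$\sqrt{a_1/3}\le\rho(a)\le\rho_{\rm GD}(a)\le a_1\sqrt{2/a_2}.$$

For example, the power law $a_k\propto(n+k)^{-\alpha}$ with fixed $\alpha>1$ has regret $\Theta(1/\sqrt n)$.

### 3.4. The Perceptron

We now return to classification, with examples satisfying $\|\phi(x)\|\le1$. Let $z_t=y\phi(x)$ for the example $(x,y)$ that causes the $t$-th error, and let $z_t=0$ for $t\le0$. After $t-1$ errors, the *Perceptron with curve $a$* has weight vector $\theta_t$, and it errs if $y\langle\theta_t,\phi(x)\rangle\le0$. With the curve of eq. 11, this is the simplified Forgetron without its projection step.

Assume that $\tau=\sum_kka_k$ is finite. Let $L(u)$ be the total hinge loss $\sum_i\max(0,1-y_i\langle u,\phi(x_i)\rangle)$.

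Suppose that there are $M$ errors, and set $z_t=0$ for $t>M$. For finitely supported sequences, define

$$[v,v']=\gamma\sum_t\langle v_t,v'_t\rangle+\frac12\sum_ka_k\sum_t\langle v_t,v'_{t-k}+v'_{t+k}\rangle .$$

This form is symmetric, and $[v,v]=\int(\gamma+\operatorname{Re}\hat a)\|\hat v\|^2$ lies between $0$ and $(1+\gamma)\sum_t\|v_t\|^2$.

Let $\|u\|\le U$, and let $v_t=u$ for $1\le t\le M$ and $v_t=0$ otherwise. Then:

- $[z,z]\le\gamma M$, because $\langle z_t,\theta_t\rangle\le0$ on every error.
- $[v,v]\le(1+\gamma)MU^2$.
- $[z,v]\ge(1+\gamma)\sum_t\langle z_t,u\rangle-\tau U$, because lag $k$ loses at most $k$ terms at each end.

Cauchy–Schwarz for this form gives

$$M-L(u)\le\sum_t\langle z_t,u\rangle\le MU/U_a+\tau U .$$

The coefficient $U/U_a$ cannot be improved. Fix $V>U_a$, so that the sum in eq. 6 equals some $-\eta<0$. The vectors $g_t$ then cause an error in every round once the memory is filled with them, and it remains to reach this state from an empty memory.

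Choose an integer $T_0$ and $q>1$ with

$$\sum_{k>T_0}a_k+\sum_ka_k(1-q^{-k})<\eta .$$

For $t\ge1$ let $z_t=(c_tg_t,b_t)\in\mathbb R^4$, where $c_t=\min(1,c_0q^t)$ for a small $c_0>0$, and $b_t=0$ unless $1\le t\le T_0$. Since $q^{-k}\le c_{t-k}/c_t\le1$ for $k<t$, our choice makes $\langle\theta_t,z_t\rangle<0$ for all $t>T_0$.

For the first rounds, let $k_0$ be the least index with $a_{k_0}>0$. Rounds $t\le k_0$ are errors because $\theta_t=0$. Choose $b_1,\ldots,b_{T_0}\in(-\frac12,\frac12)\setminus\{0\}$ in order. Give $b_t$ the sign opposite to the last coordinate of $\theta_t$, and avoid the one value that would make the last coordinate of $\theta_{t+k_0}$ vanish. The last coordinate then contributes a strictly negative amount to $\langle\theta_t,z_t\rangle$ for $k_0<t\le T_0$. If $c_0$ is small enough, these rounds are errors too, and $\|z_t\|\le1$.

The vector $u=(U,0,0,0)$ has $\langle u,z_t\rangle=U/V$ for all large $t$. This gives the following.

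**Theorem 4:** *Let $a$ be a curve with $\tau<\infty$. On every sequence and for every $\|u\|\le U$, the number of errors of the Perceptron with curve $a$ satisfies*

$$(1-U/U_a)\,M\le L(u)+\tau U .$$

*For every $V>U_a$ there is an infinite sequence in $\mathbb R^4$ on which it errs in every round, while a vector of norm $U$ has hinge loss $\max(0,1-U/V)$ in all but finitely many rounds. Hence $U_a$ is the exact threshold on the norms that it can compete against.*

By Lemma 3, budget $B$ implies $U_a\le\sqrt{B+1}$, in agreement with the general barrier of Dekel et al. (2008). The linear taper $a_k=(2/B)\Lambda_{B+1}(k)$ attains this value, because $\operatorname{Re}\hat a=(\hat\Lambda_{B+1}-1)/B\ge-1/B$.

No exponential curve attains it. Let $a_k=a_1\beta^{k-1}$ for $k\le B$, where $0<\beta\le1$ and $B$ is large. Then $a_1\ge\max(1-\beta,1/B)$. If $1-\beta\ge(\ln B)/(16B)$, Lemma 3 gives $\gamma\ge(\ln B)/(32B)$.

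Otherwise $\beta^B\ge B^{-1/8}$. Choose $\omega\in[B^{-3/4},2B^{-3/4}]$ with $e^{-iB\omega}=i$. Then

$$\operatorname{Re}\hat a(\omega)=a_1\frac{\cos\omega-\beta-\beta^B\sin\omega}{|e^{i\omega}-\beta|^2}\le-\frac1B\cdot\frac{B^{-7/8}/4}{9B^{-3/2}}=-\frac{B^{-3/8}}{36}.$$

In both cases $U_a=O(\sqrt{B/\log B})$. Lemma 3 and eq. 13 show that $\beta=B^{-1/B}$ achieves this order.

## 4. Conclusions and Discussions

The two questions of the introduction now have answers. In online convex programming, a forgetting curve has small regret exactly when it is close to an $L_2$-regularizer. A regularizer cannot forget faster than exponentially, so a finite budget costs a logarithm for every curve. For the Perceptron, the logarithm comes from the exponential weights, and a linear taper removes it. That shape has constant regret on general domains, so its success cannot be deduced from a regret bound that holds for all convex sets.

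The results concern learners that act on one fixed weighted sum. They do not cover data-dependent removal or the noise of random removal. They also leave open whether $\rho(a)$ is always of order $d(a)$, that is, whether gradient descent is the best use of every curve up to a constant. We have shown that it is for the optimal budgeted curve, and for log-convex curves with $a_2$ comparable to $a_1$.
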